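# Sharp Limits of Row-Normalized Decorrelation for Nearly Degenerate Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how a nearly singular mixing matrix affects blind source separation by row-normalized decorrelation. Hou proved that, for two sources, the accuracy of this method does not deteriorate as the mixture degenerates. He expected this to extend to more sources under a suitable assumption. We find the necessary and sufficient assumption and show what happens without it.

We consider instantaneous mixtures of $d$ sources with linearly independent autocorrelations and cross-correlations of size $\epsilon$. The columns of the mixing matrix $A$ have lengths within a fixed, sufficiently large ratio, and the determinant constraint is chosen as in Hou's work. Over matrices of condition number at most $\kappa$, the worst-case error of the global minimizer has exact order $\epsilon$ for $d=2$, order $\min\{1,\epsilon+\kappa^2\epsilon^2\}$ for $d=3$, and order $\min\{1,\epsilon+\kappa^3\epsilon^2+\kappa^8\epsilon^4\}$ for $d\ge4$. No other choice of the determinant bound improves these orders. For each individual matrix, the worst-case breakdown threshold is of order $1/\chi(A)$, where $\chi$ is an explicit geometric quantity. Under the usual central limit theorem for sample correlations, the method is consistent from $T$ samples if and only if $T/\chi(A)^2\to\infty$. All constants may depend on $d$, the autocorrelations and the column length ratio.

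## 1 Introduction

When two speakers stand next to each other, their voices reach a set of microphones in almost the same proportions, and the mixing matrix is nearly singular. If they are alone in the room, decorrelation can still separate them. One might expect that adding a third speaker, far from both, would do little harm. We show that for a standard decorrelation method the third speaker can destroy the separation, and that a fourth can make the method more fragile still.

### 1.1 A Brief Review

Second order separation methods look for a demixing matrix that makes several shifted correlation matrices nearly diagonal. A normalization is needed to exclude the zero matrix, and two kinds are common.

The first kind normalizes the recovered signals, for example by whitening [4]. Such methods are equivariant: their accuracy does not depend on the mixing matrix [6].

The second kind gives each row of the demixing matrix unit length. This is joint diagonalization on the oblique manifold [1]; see [8] for further references. The off-diagonal criterion is known to depend on the scaling of the rows [2], and determinant terms have been used to keep it away from degenerate solutions [10].

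Hou [9] combines unit rows with a lower bound on the determinant. His Theorem 2.12, stated for three sources, gives a relative error $O(\kappa\sqrt\epsilon)$. For two sources and unit columns, his Theorem 4.1 gives $O(\sqrt\epsilon)$ with no dependence on $\kappa$. He closes Section 4 of [9] by proposing an extension to any dimension, under an unspecified assumption on the degeneracy.

There is also a general perturbation theory. Afsari [3] carried out a first order sensitivity analysis. Shi and Cai [12], whose setting is the closest to ours, bounded the perturbation of a normalized joint diagonalizer of symmetric matrices. Cai and Li [5] obtained error bounds that do not depend on the cost function, and Schell [11] and He and Kressner [8] proved robustness results for other procedures. In view of this work, a rate linear in $\epsilon$ for a fixed matrix is to be expected. These results are upper bounds or expansions as $\epsilon\to0$. We know of no earlier matching bounds in both $\epsilon$ and $\kappa$ for the row-normalized criterion. First order analysis cannot give them, since all the dependence on $\kappa$ turns out to occur at orders $\epsilon^2$ and $\epsilon^4$.

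### 1.2 Summary of the Main Contributions

Let $w_i$ be the distance from the $i$th column of $A$ to the span of the other columns. We introduce the *disparity*

$$\chi(A)=\frac{\max_{i\ne j}w_iw_j}{\min_i w_i^2}.$$

The following statements assume linearly independent source autocorrelations and columns of comparable length. Unless we say otherwise, the determinant bound is at most $\operatorname{cond}(A)^{-d}$, as in [9].

First, we answer Hou's question. A family of mixing matrices admits uniformly accurate recovery as $\epsilon\to0$ if and only if $\chi$ is bounded on it, and the error is then $O(\epsilon)$ (Corollary 4.3). When $\epsilon$ is small but $\epsilon\chi(A)$ is large, and the cross-correlations satisfy an explicit genericity condition, not even a local minimizer comes close to separating the sources (Theorem 4.2).

Second, ordinary sampling error causes this failure. If the sample cross-correlations obey a nondegenerate central limit theorem, the method is consistent exactly when the sample size grows faster than $\chi(A)^2$ (Theorem 4.5). In the worst case, $\chi^2$ has order $1$ for two sources, $\kappa^2$ for three, and $\kappa^4$ for four or more.

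Third, when the allowed ratio of column lengths is a sufficiently large constant, the worst-case error has the exact order

$$\Theta_d(\kappa,\epsilon)=\begin{cases}\epsilon,&d=2,\\ \min\{1,\ \epsilon+\kappa^2\epsilon^2\},&d=3,\\ \min\{1,\ \epsilon+\kappa^3\epsilon^2+\kappa^8\epsilon^4\},&d\ge4\end{cases}$$

(Corollary 3.2 and Theorem 5.3). For each $\kappa$ and $\epsilon$, one example gives the lower bound for all values of the determinant bound at once.

These are limits of the row-normalized method. They do not apply to equivariant methods; see Example 4.

### 1.3 Organization of the Paper

Section 2 sets up the problem and derives the optimality conditions. Section 3 proves the upper bound. Section 4 treats the breakdown threshold and the sample size. Section 5 constructs the extremal mixtures, and Section 6 works through four examples.

## 2 Recovery of Degenerate Mixtures: Preliminaries

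### 2.1 Problem Setting

We observe $x=As$, where $A$ is a real invertible $d\times d$ matrix with columns $a_1,\dots,a_d$. The shift set is $\mathcal I=\{0,\pm1,\dots,\pm N\}$ with $N\ge1$. Let $C_n^s$ be the correlation matrix of the sources at shift $n$, either exact or estimated from a sample, with $C^s_{-n}=(C_n^s)^T$. We write

$$C_n^s=\operatorname{diag}(D_1(n),\dots,D_d(n))+E_n,$$

where $E_n$ has zero diagonal. Each autocorrelation $D_i\in\mathbb R^{\mathcal I}$ is even in $n$. Let $D$ be the matrix with columns $D_i$.

We use $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product. For $p,q\in\mathbb R^d$, set

$$c(p,q)=(p^TC_n^sq)_{n\in\mathcal I}=D(p\circ q)+E(p,q),\qquad E(p,q)=(p^TE_nq)_{n\in\mathcal I}.\tag{1}$$

Note that $|c(p,q)|=|c(q,p)|$.

For a demixing matrix $B$ with rows $b_1,\dots,b_d$, the matrix $P=BA$ has rows $p_i=A^Tb_i$ and entries $p_{ik}$. Define

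$$r_i=|p_i|,\qquad g_{ik}=\langle b_i,b_k\rangle,\qquad c_{ik}=c(p_i,p_k),\qquad F_i=\sum_{j\ne i}|c_{ij}|^2.$$

The optimization problem (5) of [9], in dimension $d$, is

$$\text{minimize } F(B)=\sum_iF_i\quad\text{subject to}\quad |b_1|=\dots=|b_d|=1,\quad|\det B|\ge b_0.\tag{2}$$

It has a global minimizer for every $b_0\in[0,1]$. We call $b_0$ *standard* if $0\le b_0\le\operatorname{cond}(A)^{-d}$. This includes the choice made in [9] and the problem with no determinant constraint.

We measure the error by the largest relative leakage:

$$\operatorname{err}(B)=\min_{\pi}\max_i\max_{k\ne\pi(i)}\frac{|p_{ik}|}{r_i}\in[0,1],\tag{3}$$

where $\pi$ runs over permutations. When small, it is comparable to the reciprocal of the index $\sigma P$ in [9].

Permuting the rows of $B$ or changing their signs does not affect (2) or (3). We therefore always arrange that $\pi$ is the identity and $p_{ii}\ge0$, and we write $\eta=\operatorname{err}(B)$. Then $p_i=r_i(e_i+O(\eta))$.

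### 2.2 Physical Assumptions

**Assumption 2.1 (Cstable).** *There are $\gamma,\Gamma>0$ such that $\gamma|y|\le|Dy|\le\Gamma|y|$ for all $y\in\mathbb R^d$.*

The assumption of the same name in [9] implies the lower bound with $\gamma=1/C_s$. One source may be white noise.

**Assumption 2.2 (EpsCorrelation).** *We have $\|E\|:=(\sum_n\|E_n\|_F^2)^{1/2}\le\epsilon\le1$.*

Both assumptions are in force throughout. They give

$$\gamma|p\circ q|-\epsilon|p||q|\ \le\ |c(p,q)|\ \le\ \Gamma|p\circ q|+\epsilon|p||q|.\tag{4}$$

We call $A$ *$L$-balanced* if $1/L\le|a_i|\le1$ for all $i$. Multiplying $A$ by a scalar changes neither the minimizers nor their errors, so this only says that the sources arrive with comparable volumes.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,\gamma,\Gamma$, unless stated otherwise. A subscript $L$ indicates additional dependence on $L$.

**Remark 2.3.** Suppose the $D_i$ come from spectral densities bounded away from zero. Then every sufficiently small array $E$ with zero diagonals and $E_{-n}=E_n^T$ is realized by stationary Gaussian sources. Indeed, adding the Hermitian matrix $\sum_nE_ne^{-\mathrm in\omega}$ leaves the spectral matrix positive definite. The small perturbations constructed below then correspond to actual signals.

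### 2.3 Geometry of the Mixing Matrix

We have $w_i=1/|A^{-T}e_i|$. The exact demixing matrix $B^*$ has unit rows $b_i^*=w_iA^{-T}e_i$, and $B^*A=\operatorname{diag}(w_i)$. Put $w=\min_iw_i$, and let $\sigma_{\min},\sigma_{\max}$ be the extreme singular values of $A$. Comparing the spectral and Frobenius norms of $A^{-1}$ gives

$$w/\sqrt d\le\sigma_{\min}\le w.\qquad\text{Also,}\qquad \sigma_{\min}\le r_i,\,w_i\le\sigma_{\max}.\tag{5}$$

Since $b_i=\sum_k(p_{ik}/w_k)b_k^*$ is a unit vector,

$$\Big|\frac{p_{ii}}{w_i}-1\Big|\le\sum_{k\ne i}\frac{|p_{ik}|}{w_k},\qquad |b_i-b_i^*|\le2\sum_{k\ne i}\frac{|p_{ik}|}{w_k}.\tag{6}$$

**Lemma 2.4.** *Let $\kappa=\operatorname{cond}(A)$. Then $1\le\chi(A)\le\kappa^2$. If $A$ is $L$-balanced, then $\chi(A)\lesssim_L1$ for $d=2$ and $\chi(A)\lesssim_L\kappa$ for $d=3$.*

*Proof.* The first claim follows from (5). For the others it suffices to find two indices with $w_i\lesssim_L\sigma_{\min}$. This is immediate if $\sigma_{\min}\ge1/(2L\sqrt d)$, because $w_i\le1$.

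Otherwise, take a unit vector $\xi$ with $|A\xi|=\sigma_{\min}$. From $\xi_i=\langle A^{-T}e_i,A\xi\rangle$ we get

$$|\xi_i|\,w_i\le\sigma_{\min}.\tag{7}$$

If $\beta$ is the second largest of the $|\xi_i|$, then $\sigma_{\min}\ge1/(L\sqrt d)-d\beta$. Hence $\beta\ge1/(2Ld^{3/2})$, and (7) finishes the proof. $\square$

**Lemma 2.5.** *If $b_0$ is standard, then $B^*$ is feasible. If also $\kappa=\operatorname{cond}(A)\ge2$, then every $B$ with unit rows and with $\eta$ below a constant depending only on $d$ satisfies $|\det B|>b_0$.*

*Proof.* Since $|\det A|\le\sigma_{\max}^{d-1}\sigma_{\min}$, (5) gives $|\det B^*|\ge\kappa^{1-d}$. For small $\eta$ we have $|\det P|>\frac12\prod_ir_i$, so $|\det B|>\frac12\kappa^{1-d}\ge\kappa^{-d}$. $\square$

### 2.4 Optimality Conditions

Set $S_{ik}=\sum_{j\ne i}\langle c_{ij},c_{kj}\rangle$, so that $S_{ii}=F_i$.

**Lemma 2.6.** *Let $B$ be an invertible local minimizer of (2).*

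*(a) If $|\det B|>b_0$, then $S_{ik}=F_ig_{ik}$ for all $i,k$. Moreover, $F_i\le\sum_{j\ne i}|c(A^Tb,p_j)|^2$ for every unit vector $b$.*

*(b) If $B$ is not orthogonal, there is a real $\lambda$ such that*

$$\big|\langle c_{ik},c_{kk}\rangle-(F_i-\lambda)g_{ik}\big|\le\sqrt{F_iF_k}\qquad\text{for all }i\ne k.\tag{8}$$

*In case (a), this holds with $\lambda=0$.*

*(c) For every $b_0$ and all $i\ne k$,*

$$\langle c_{ik},c_{kk}\rangle-\langle c_{ki},c_{ii}\rangle=(F_i-F_k)g_{ik}.\tag{9}$$

*Proof.* Fix all rows except the $i$th, and define the symmetric matrix $M_i$ by $b^TM_ib=\sum_{j\ne i}|c(A^Tb,p_j)|^2$. Then $F=2b_i^TM_ib_i+\text{const}$ and $S_{ik}=b_k^TM_ib_i$. A local minimizer of a quadratic form on the sphere is an eigenvector for its smallest eigenvalue. This proves (a).

Along the tangent direction $\dot b_i=b_k-g_{ik}b_i$, with $k\ne i$, the derivative of $F$ is $4(S_{ik}-F_ig_{ik})$ and that of $\log|\det B|$ is $-g_{ik}$. If $B$ is not orthogonal, it is therefore a regular point of the determinant on the product of spheres. The Lagrange multiplier rule on the level set through $B$ gives $S_{ik}=(F_i-\lambda)g_{ik}$. Now write

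$$S_{ik}=\langle c_{ik},c_{kk}\rangle+\sum_{j\ne i,k}\langle c_{ij},c_{kj}\rangle.\tag{10}$$

The Cauchy–Schwarz inequality gives (8).

For (c), apply the rotation $\exp\big(t(b_kb_i^T-b_ib_k^T)\big)$ to rows $i$ and $k$ only. This preserves their lengths and their exterior product, and hence preserves feasibility. Differentiating $F$ at $t=0$ gives $S_{ik}-F_ig_{ik}=S_{ki}-F_kg_{ik}$. The sum in (10) is symmetric in $i,k$, so (9) follows. $\square$

Identity (9) contains no multiplier, which will let us treat all values of $b_0$ together. The next lemma converts (8) into bounds on the leakage.

**Lemma 2.7.** *If $\eta$ and $\epsilon$ are sufficiently small in terms of $d,\gamma,\Gamma$, then for $i\ne k$,*

$$r_k|p_{ik}|+|c_{ik}|\lesssim\frac{|\langle c_{ik},c_{kk}\rangle|}{r_k^2}+\frac{|\langle c_{ki},c_{ii}\rangle|}{r_i^2}+R_{ik},$$

*where $R_{ik}=|E(p_i,p_k)|+\sum_{m\ne i,k}|p_{im}p_{km}|$.*

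*Proof.* Put $y=p_{ii}p_{ki}D_i+p_{ik}p_{kk}D_k$. Both $c_{ik}$ and $c_{ki}$ equal $y+O(R_{ik})$. By Assumption 2.1,

$$r_k|p_{ik}|\lesssim|y|\lesssim|\langle y,D_k\rangle|+|\langle y,D_i\rangle|.$$

Since $c_{kk}/r_k^2=D_k+O(\eta+\epsilon)$, we have

$$|\langle y,D_k\rangle|\le r_k^{-2}|\langle c_{ik},c_{kk}\rangle|+O\big(R_{ik}+(\eta+\epsilon)|y|\big).$$

The same holds with $i$ and $k$ exchanged. Add the two bounds and absorb the term $(\eta+\epsilon)|y|$. $\square$

## 3 Stability Analysis: the Upper Bound

In this section and the next, we label the sources so that $w_1\ge\dots\ge w_d=w$. Thus $\chi(A)=w_1w_2/w^2$.

**Theorem 3.1.** *Let $A$ be any invertible matrix, let $b_0$ be standard, and put $\rho=\epsilon\chi(A)$. Every global minimizer of (2) satisfies*

$$\operatorname{err}(B)\lesssim\epsilon+\frac{w}{w_2}\rho^2+\rho^4.$$

*Proof.* Since $\operatorname{err}(B)\le1$, we may assume that $\rho$ is below a small constant. Note that $\epsilon\le\rho$ and $\epsilon w_1\le\rho w$.

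*Step 1: a first estimate.* As in [9], we compare with the exact demixing matrix:

$$F(B)\le F(B^*)\le\epsilon^2w_1^2w_2^2=\rho^2w^4.\tag{11}$$

Put $u_i=p_i/r_i$. By (4), (5) and (11), $|u_i\circ u_j|\lesssim\rho$ for $i\ne j$. Each $u_j$ has a coordinate $\pi(j)$ of modulus at least $d^{-1/2}$, and every other $u_i$ is $O(\rho)$ in that coordinate. Hence $\pi$ is a permutation and $\eta\lesssim\rho$.

Now (4) gives $\gamma|p_{ik}|p_{kk}\le\rho w^2+\epsilon r_ir_k$. Therefore

$$|p_{ik}|\lesssim\rho w+\epsilon r_i\le\rho w(1+r_i/w_i).$$

Substituting in (6) and using $r_i\le2p_{ii}$, we obtain

$$r_i\asymp w_i,\qquad|p_{ik}|\lesssim\rho w\quad(i\ne k).\tag{12}$$

If $\operatorname{cond}(A)<2$, then $\rho\le4\epsilon$ and we are done. Otherwise Lemma 2.5 shows that (8) holds with $\lambda=0$, and Lemma 2.7 gives

$$w_k|p_{ik}|+|c_{ik}|\lesssim\frac{F_i+\sqrt{F_iF_k}}{w_k^2}+\frac{F_k+\sqrt{F_iF_k}}{w_i^2}+R_{ik}.\tag{13}$$

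*Step 2: the cost of each row.* By (12), $R_{ik}\lesssim\epsilon w_iw_k+\rho^2w^2$. Using (11) in (13), we get

$$|c_{ik}|\lesssim\rho\sqrt{F_i}+\epsilon w_iw_k+\rho^2w^2.$$

Summing over $k\ne i$ and absorbing the first term gives $\sqrt{F_i}\lesssim\epsilon w_iw_1+\rho^2w^2$. We use this for $i\ge2$, and (11) for $i=1$. In both cases,

$$F_i\lesssim Xw_iw^3,\qquad\text{where}\quad X=\frac{\epsilon^2w_1^2w_2}{w^3}+\rho^4=\frac w{w_2}\rho^2+\rho^4.\tag{14}$$

*Step 3: the leakage.* Since $w\le\min(w_i,w_k)$, (14) shows that both fractions in (13) are $O(Xw_iw_k)$. We also have $R_{ik}\lesssim(\epsilon+\eta^2)w_iw_k$. Dividing (13) by $w_iw_k$ and maximizing over $i\ne k$ gives $\eta\lesssim X+\epsilon+\eta^2$. The last term can be absorbed because $\eta\lesssim\rho$. $\square$

**Corollary 3.2.** *If $A$ is $L$-balanced, $\operatorname{cond}(A)\le\kappa$, and $b_0$ is standard, then every global minimizer satisfies $\operatorname{err}(B)\lesssim_L\Theta_d(\kappa,\epsilon)$.*

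*Proof.* Theorem 3.1 and $\operatorname{err}(B)\le1$ give $\operatorname{err}(B)\lesssim\min\{1,\epsilon+\rho^2\}$. With Lemma 2.4, this settles $d=2,3$. For $d\ge4$, (5) and (14) give $X\le\kappa^3\epsilon^2+\kappa^8\epsilon^4$. $\square$

## 4 Breakdown Analysis: Every Balanced Mixing Matrix

### 4.1 The Threshold

Theorem 3.1 gives an accurate recovery when $\epsilon\chi(A)$ is small. To prove a converse we must exclude special perturbations, such as $E=0$. Let $\Omega=\frac12(E_1-E_1^T)=\frac12(C_1^s-C_{-1}^s)$. Then

$$|p^T\Omega q|\le|c(p,q)|,\qquad\|\Omega\|_2\le\epsilon.\tag{15}$$

**Assumption 4.1 (Generic).** *For a constant $\alpha>0$,*

$$|\Omega_{12}|\ge\alpha\epsilon\qquad\text{and}\qquad\Big|\sum_{k=m}^d\langle a_d,a_k\rangle\Omega_{kj}\Big|\ge\alpha\epsilon\quad\text{for }1\le j<m\le d.\tag{16}$$

This asks $E/\epsilon$ to stay away from finitely many hyperplanes.

**Theorem 4.2.** *There are $K,\eta_0>0$, depending only on $d,\gamma,\Gamma,L,\alpha$, with the following property. Suppose that $A$ is $L$-balanced, $b_0$ is standard, Assumption 4.1 holds, and*

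$$K/\chi(A)\le\epsilon\le\eta_0.$$

*Then every local minimizer of (2) has $\operatorname{err}(B)>\eta_0$.*

*Proof.* If not, there is a sequence of problems and local minimizers with $\eta\to0$, $\epsilon\to0$ and $\epsilon\chi\to\infty$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to that sequence.

Since $\chi\to\infty$ and $w_i\le1$, we have $w\to0$ and $\operatorname{cond}(A)\to\infty$. By Lemma 2.5, we may use Lemma 2.6(a). Pass to a subsequence on which every $w_k/w$ converges in $[1,\infty]$. The indices with a finite limit form a set $W=\{m,\dots,d\}$ with $m\ge2$. Put

$$\Psi=w^2+\max_i\sqrt{F_i}.$$

*Step 1: the rows in $W$ are nearly dependent.* For $k\in W$, the sum in (6) is at most $d\eta r_k/w=o(p_{kk}/w_k)$. Hence

$$p_k=w_ke_k+o(w),\qquad b_k-b_k^*\to0.\tag{17}$$

In particular, $|c_{kk}|=O(w^2)$, and $|c_{kj}|=o(w^2)$ for distinct $k,j\in W$.

Fix $l\in W$ and put $z_k=\langle a_l,a_k\rangle w/w_k$. The identity $A^{-T}A^Ta_l=a_l$ gives $\sum_{k=1}^dz_kb_k^*=wa_l\to0$. The $z_k$ are bounded, and $z_k\to0$ for $k\notin W$. By (17),

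$$\sum_{k\in W}z_kb_k\to0,\qquad v_l:=\sum_{k\in W}z_kp_k=w\Big(\sum_{k\in W}\langle a_l,a_k\rangle e_k+o(1)\Big).\tag{18}$$

*Step 2: consequences of stationarity.* By Lemma 2.6(a) and (18),

$$\sum_{i,k\in W}z_iz_kS_{ik}=\sum_{i\in W}z_iF_i\Big\langle b_i,\sum_{k\in W}z_kb_k\Big\rangle=o(\Psi^2).$$

In the definition of $S_{ik}$, the terms with $j\in W$ are $o(w^4)$. The left side therefore equals $\sum_{j\notin W}|c(v_l,p_j)|^2+o(w^4)$, and so

$$|c(v_l,p_j)|=o(\Psi)\qquad(l\in W,\ j\notin W).\tag{19}$$

By (16) and (18), $|v_d^T\Omega p_j|\ge(\alpha-o(1))\epsilon wr_j$. Together with (15) and (19), this gives the first estimate below:

$$\epsilon wr_j=o(\Psi),\qquad w|p_{jl}|=o(\Psi)\qquad(l\in W,\ j\notin W).\tag{20}$$

For the second, (4), (19) and the first estimate give $|v_l\circ p_j|=o(\Psi)$, and the $l$th coordinate of $v_l$ is at least $(L^{-2}-o(1))w$.

*Step 3: the cost is small.* Apply the inequality of Lemma 2.6(a) with $b=b_d^*$, for which $A^Tb=we_d$. By (4), (17) and (20), for every $i$,

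$$\sqrt{F_i}\le\sum_j\big(\Gamma w|p_{jd}|+\epsilon wr_j\big)=O(w^2)+o(\Psi).$$

Thus $\Psi=O(w^2)$.

*Step 4: the cost is large.* Let $j\notin W$. Now (20) gives $\epsilon r_j=o(w)$, and $p_{jl}=o(w_l)$ for $l\in W$. For $k\notin W$ with $k\ne j$, (4) gives $\gamma|p_{jk}|p_{kk}\le\Psi+\epsilon r_jr_k$. By (5), this implies $p_{jk}=O(w)=o(w_k)$.

Hence (6) yields $r_j/w_j\to1$. By (17), the same limit holds for $j\in W$. Finally, (15) and (16) give

$$\Psi\ge|c_{12}|\ge|p_1^T\Omega p_2|\ge(\alpha-o(1))\epsilon w_1w_2=(\alpha-o(1))\,\epsilon\chi\,w^2.$$

Since $\epsilon\chi\to\infty$, this contradicts Step 3. $\square$

We can now say exactly when the two-source theorem of [9] extends.

**Corollary 4.3.** *Fix $D$ and a family of $L$-balanced matrices, each with a standard $b_0$. The following are equivalent:*

1. *$\chi$ is bounded on the family.*
2. *The error of the global minimizers is at most a constant times $\epsilon$, uniformly over the family and over $\|E\|\le\epsilon$.*
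3. *That error tends to zero as $\epsilon\to0$, uniformly in the same sense.*

*Proof.* Theorem 3.1 shows that 1 implies 2, and clearly 2 implies 3.

Suppose $\chi$ is unbounded. Then $d\ge3$ by Lemma 2.4. Given $A$ and $\epsilon$, put $t=\epsilon/(2\sqrt d)$. Define an antisymmetric $\Omega$ by $\Omega_{dj}=t$ for $j<d$ and $\Omega_{21}=\pm t$, with all other entries below the diagonal zero. Choose the sign so that $\langle a_d,a_2\rangle\Omega_{21}\ge0$. Let $E_{\pm1}=\pm\Omega$ and $E_n=0$ otherwise.

Then $\|E\|=\epsilon$, and (16) holds with $\alpha=1/(2L^2\sqrt d)$. For each $\epsilon\le\eta_0$, choose $A$ in the family with $\chi(A)\ge K/\epsilon$. By Theorem 4.2 the error exceeds $\eta_0$, so 3 fails. $\square$

### 4.2 The Sample Size

Suppose now that the correlations are estimated from $T$ samples, so that $C_n^s=T^{-1}\sum_{t=n+1}^Ts(t)s(t-n)^T$ for $n\ge0$. Write $D^{(T)}$ and $E^{(T)}$ for the resulting arrays. In place of Assumptions 2.1 and 2.2, we use the following.

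**Assumption 4.4 (Sampling).** *As $T\to\infty$, $D^{(T)}$ converges in probability to a matrix $D$ satisfying Assumption 2.1. Also, $\sqrt T\,E^{(T)}$ converges in distribution to a nondegenerate Gaussian vector $Z$ in the space of arrays with zero diagonals and $E_{-n}=E_n^T$.*

This holds for independent centered stationary Gaussian sources with summable autocorrelations and positive spectral densities, provided $D$ has full column rank. Their sample correlations are jointly asymptotically normal [7]. In the limit, distinct pairs of sources are independent. For each pair, Bartlett's formula gives a Toeplitz covariance whose symbol is proportional to the product of the two spectral densities, so it is positive definite.

**Theorem 4.5.** *Suppose Assumption 4.4 holds. Let $A_T$ be any deterministic sequence of $L$-balanced matrices, and let $B_T$ be a measurable choice of global minimizer of (2) with a standard $b_0$. Then $\operatorname{err}(B_T)\to0$ in probability if and only if $T/\chi(A_T)^2\to\infty$.*

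*Proof.* With probability tending to one, $D^{(T)}$ satisfies Assumption 2.1 with constants $\gamma/2$ and $2\Gamma$. Since $\sqrt T\|E^{(T)}\|$ is bounded in probability, sufficiency follows from Theorem 3.1.

For necessity, suppose $\chi(A_T)\ge\beta\sqrt T$ along a subsequence, with $\beta>0$. We may assume that the ordering of the $w_i$ is fixed and that $A_T$ converges. The linear forms in (16) then converge. Their limits are nonzero, because the coefficient of $\Omega_{dj}$ in each sum is at least $L^{-2}$.

Hence there are $\alpha>0$ and a nonempty open subset $U$ of the unit ball on which all these forms have modulus at least $\alpha$ for large $T$. Take $K,\eta_0$ from Theorem 4.2 and put $M=K/\beta$.

On the event $\sqrt T E^{(T)}\in MU$, Assumptions 2.2 and 4.1 hold with $\epsilon=M/\sqrt T$, and $K/\chi(A_T)\le\epsilon\le\eta_0$ for large $T$. Along the subsequence we conclude that

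$$\liminf\ \mathbb P\big(\operatorname{err}(B_T)>\eta_0\big)\ge\mathbb P(Z\in MU)>0.\qquad\square$$

## 5 Lower Bounds: Every Determinant Constraint

We now show that each term of $\Theta_d$ is necessary, for every $b_0\in[0,1]$. The matrix $D$ is arbitrary, subject to Assumption 2.1. The $w_i$ are no longer assumed to be ordered.

### 5.1 The Linear Term

**Proposition 5.1.** *Let $A=I$. For every $\epsilon\in(0,1]$ there is $E$ with $\|E\|\le\epsilon$ such that, for every $b_0$, every global minimizer has $\operatorname{err}(B)\gtrsim\epsilon$.*

*Proof.* Put $t=\epsilon/(2\Gamma)$. Let the $(1,2)$ and $(2,1)$ entries of $E_n$ be $t(D_2(n)-D_1(n))$, and let all other entries vanish. Then $\|E\|\le\epsilon$.

We may assume $\eta$ is small, so $B=I+O(\eta)$ is invertible. Both $c_{12}$ and $c_{21}$ equal $t(D_2-D_1)+O(\eta)$. Also $c_{ii}=D_i+O(\eta)$, $g_{12}=O(\eta)$ and $F=O(1)$. Identity (9) gives $t|D_2-D_1|^2\lesssim\eta$, and $|D_2-D_1|^2\ge2\gamma^2$. $\square$

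### 5.2 The Higher Order Terms

Let $d\ge3$. For the rest of this section, fix $k=d-1$, $l=d$ and $J=\{1,\dots,d-2\}$. We use a large constant $L\ge2$, a small constant $\theta>0$, and a parameter $0<\delta\le\theta$. Define

$$a_j=e_j\quad(j<d),\qquad a_d=L^{-1}(-e_k+\delta e_l-\theta\delta e_1).\tag{21}$$

Solving $p_i=A^Tb_i$ gives

$$b_i=(p_{i1},\dots,p_{ik},\tau_i),\qquad\tau_i=\theta p_{i1}+\frac{p_{ik}+Lp_{il}}\delta.\tag{22}$$

Therefore

$$w_1=(1+\theta^2)^{-1/2},\qquad w_k=\delta(1+\delta^2)^{-1/2},\qquad w_l=w=\delta/L,$$

and $w_j=1$ for the remaining indices. The matrix $A$ is $L$-balanced, and $\operatorname{cond}(A)\le dL/\delta$ by (5).

Let $h=3$ if $d=3$, and $h=2$ if $d\ge4$. We correlate only sources $1$ and $h$:

$$E_{\pm1}=\pm t(e_1e_h^T-e_he_1^T),\qquad0<t\le\begin{cases}\theta\delta,&d=3,\\ \theta\delta^2,&d\ge4,\end{cases}\tag{23}$$

with $E_n=0$ for other $n$. Then $\|E\|=2t$. Since $E(p,q)$ is odd in $n$ and $D(p\circ q)$ is even,

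$$|c(p,q)|^2=|D(p\circ q)|^2+|E(p,q)|^2.\tag{24}$$

The idea for $d\ge4$ is as follows. Output $1$ pays a cost of order $t^2$. It can lower its volume, and so its cost, by admitting a leakage of order $t^2/\delta^3$ from source $l$. This passes a cost of order $t^4/\delta^4$ to output $l$, which in turn mixes with output $k$ by a relative amount $t^4/\delta^8$. The factor $L$ makes the costs of outputs $k$ and $l$ unequal, so that the determinant constraint cannot cancel the effect.

**Proposition 5.2.** *There are $L$ and $\theta$, depending only on $d,\gamma,\Gamma$, such that for the data (21) and (23), and for every $b_0\in[0,1]$, every global minimizer satisfies*

$$\operatorname{err}(B)\gtrsim\frac{t^2}{\delta^2}\quad(d=3),\qquad\operatorname{err}(B)\gtrsim\frac{t^2}{\delta^3}+\frac{t^4}{\delta^8}\quad(d\ge4).$$

*Proof.* We choose $L$ large, then $\theta$ small, and then a constant $\eta_1\le\theta$ smaller still. By (23) the right sides are bounded, so we may assume $\eta\le\eta_1$. In Steps 1–4, implied constants do not depend on $\theta$.

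*Step 1: rows $k$ and $l$.* For $i\in\{k,l\}$ we have $w_i\le Lw$. Thus (6) gives $r_i=w_i(1+O_L(\eta))$ and $|b_i-b_i^*|\lesssim_L\eta$. Since $b_k^*=w_k(e_k+e_l/\delta)$ and $b_l^*=e_l$, we obtain

$$\delta/2\le r_k\le2\delta,\qquad r_l\le2\delta/L,\qquad\tau_k,\tau_l\in[0.9,1],\qquad g_{kl}\ge\tfrac12.$$

Each product occurring in $p_k\circ p_l$ or $E(p_k,p_l)$ contains an off-diagonal entry of $P$. Hence

$$|c_{kl}|\lesssim_L\eta\delta^2.\tag{25}$$

For $j\in J$ and $i\in\{k,l\}$, (22) gives $g_{ji}=\tau_j\tau_i+O_L(\eta\delta)$. It follows that

$$|g_{jk}|\le2|g_{jl}|+O_L(\eta\delta).\tag{26}$$

*Step 2: a bound on the cost for every $b_0$.* For $j\in J$, (22) gives $p_{jj}\le1$, so $r_j\le(1+O(\theta))w_j$. By Hadamard's inequality for $P$ and Step 1,

$$b_0\le|\det B|\le(1+\zeta)|\det B^*|\qquad\text{for some }0\le\zeta\lesssim_L\theta.$$

Form $B'$ from $B^*$ by replacing row $k$ with $ye_k+\sqrt{1-y^2}\,e_l$, where $y=(1+\zeta)w_k$. Both matrices are upper triangular, and $\det B'=(1+\zeta)\det B^*$. So $B'$ is feasible.

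Row $k$ of $B'A$ is

$$ye_k+L^{-1}\big(\delta\sqrt{1-y^2}-y\big)e_l.$$

Its last coefficient vanishes at $y=w_k$, and is therefore $O(\zeta\delta)$. The other rows are $w_ie_i$. By (23),

$$F(B)\le F(B')\lesssim\zeta^2\delta^4+\theta^2\delta^4\lesssim_L\theta^2\delta^4.\tag{27}$$

For $i\ne m$, (24) gives $\gamma|p_{im}|p_{mm}\le\sqrt{F_m}$. Using (5), we get

$$|p_{im}|\lesssim_L\sqrt{F_m}/\delta\lesssim_L\theta\delta.\tag{28}$$

By (6), $p_{jj}$ and $r_j$ lie in $[\frac12,2]$ for $j\in J$.

*Step 3: the multiplier.* Since $g_{kl}\ge\frac12$, the matrix $B$ is not orthogonal and (8) applies. For the pair $(k,l)$ it gives

$$|F_k-\lambda|\lesssim_L\delta^2|c_{kl}|+\sqrt{F_kF_l}\lesssim_L\delta^2\sqrt{F_k}.\tag{29}$$

With (27), this shows that $|F_i-\lambda|\lesssim_L\delta^4$ for all $i$.

*Step 4: comparing $F_k$ and $F_l$.* Let $j\in J$. We have $|c_{ll}|\lesssim\delta^2/L^2$, with a constant independent of $L$. Thus (8) for $(j,l)$ and (27) give

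$$|(F_j-\lambda)g_{jl}|\le\big(O(L^{-2})+O_L(\theta)\big)\delta^2\sqrt{F_l}.$$

Insert this and (26) into (8) for $(j,k)$. We obtain

$$\frac{|\langle c_{jk},c_{kk}\rangle|}{r_k^2}\le\big(O(L^{-2})+O_L(\theta)\big)\sqrt{F_l}+O_L\big(\theta\sqrt{F_k}+\eta\delta^3\big).$$

Next, (8) for $(k,j)$, with (27) and (29), gives

$$\frac{|\langle c_{kj},c_{jj}\rangle|}{r_j^2}\lesssim_L\delta^2\sqrt{F_k}\le\theta\sqrt{F_k}.$$

Since $k\notin\{1,h\}$, we have $|E(p_j,p_k)|\lesssim t\eta\delta$. Together with (28), this gives $R_{jk}\lesssim_L\eta\delta^2$.

Now apply Lemma 2.7, whose constant is independent of $L$. Summing over $j\in J$ and adding (25), we find

$$\sqrt{F_k}\le\big(O(L^{-2})+O_L(\theta)\big)\sqrt{F_l}+O_L(\theta)\sqrt{F_k}+O_L(\eta\delta^2).$$

Fix $L$, and then $\theta$, so that this implies $\sqrt{F_k}\le\frac12\sqrt{F_l}+O_L(\eta\delta^2)$. These choices depend only on $d,\gamma,\Gamma$, so from now on we absorb them into the constants.

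Squaring gives $F_k\le\frac12F_l+O(\eta^2\delta^4)$. On the other hand, (9) and (25) give $|F_k-F_l|\lesssim\eta\delta^4$. Combining these two facts, and then using (25) in the first inequality of (29), we conclude that

$$F_k+F_l+|\lambda|\lesssim\eta\delta^4.\tag{30}$$

*Step 5: conclusion.* By (24),

$$|c_{1h}|\ge t\,|p_{11}p_{hh}-p_{1h}p_{h1}|\gtrsim t\,r_h.$$

If $d=3$, then $h=l$. Thus $t^2\delta^2\lesssim F_l\lesssim\eta\delta^4$, as claimed.

If $d\ge4$, then $h=2\in J$, so $F_1\gtrsim t^2$. By (28) and (30), $|p_{1k}|+|p_{1l}|\lesssim\sqrt\eta\,\delta$. Hence (22) gives $\tau_1=\theta p_{11}+O(\sqrt\eta)$, and $g_{1l}\ge\theta/4$ once $\eta_1$ is small enough. Inequality (8) for $(1,l)$ now yields

$$\frac\theta4F_1\le|\lambda|+|c_{1l}||c_{ll}|+\sqrt{F_1F_l}.$$

Using $\sqrt{F_1F_l}\le\theta F_1/8+2F_l/\theta$ and (30), we get

$$t^2\lesssim F_1\lesssim\eta\delta^4+\delta^2|c_{1l}|.$$

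We bound $c_{1l}$ in two ways. Each product in $p_1\circ p_l$ or $E(p_1,p_l)$ contains an off-diagonal entry of $P$, so $|c_{1l}|\lesssim\eta\delta$. This gives $t^2\lesssim\eta\delta^3$. Also $|c_{1l}|\le\sqrt{F_l}\lesssim\sqrt\eta\,\delta^2$, which gives $t^4\lesssim\eta\delta^8$. $\square$

### 5.3 The Exact Worst-Case Error

**Theorem 5.3.** *For each $d\ge2$ there is $L_0=L_0(d,\gamma,\Gamma)$ with the following property. Let $D$ satisfy Assumption 2.1, and let $\kappa\ge1$ and $\epsilon\in(0,1]$. Then there are an $L_0$-balanced $A$ with $\operatorname{cond}(A)\le\kappa$ and an $E$ with $\|E\|\le\epsilon$ such that, for every $b_0\in[0,1]$, every global minimizer of (2) satisfies*

$$\operatorname{err}(B)\gtrsim\Theta_d(\kappa,\epsilon).$$

*Consequently, Corollary 3.2 is sharp up to constants for every fixed $L\ge L_0$.*

*Proof.* For $d=2$, use Proposition 5.1. For $d\ge3$, take $L_0=L$ and $\theta$ from Proposition 5.2. If $\kappa<dL/\theta$, then $\Theta_d\lesssim\epsilon$, and Proposition 5.1 again suffices.

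Otherwise, put $\delta=dL/\kappa$, and let $t$ be the smaller of $\epsilon/2$ and the upper limit in (23). If $t$ equals that limit, Proposition 5.2 bounds the error below by a positive constant. If $t=\epsilon/2$, it gives the lower bound $\kappa^2\epsilon^2$ for $d=3$ and $\kappa^3\epsilon^2+\kappa^8\epsilon^4$ for $d\ge4$, up to constants. Choose between this example and that of Proposition 5.1 according to which lower bound is larger. $\square$

## 6 Examples

The following examples are computed by hand. In the first three, $b_0$ is standard.

**Example 1.** Consider two unit columns at angles $\varphi$ and $\theta$, with $|\varphi-\theta|=\delta$, as in Section 4 of [9]. Here $w_1=w_2=|\sin\delta|$ and $\chi=1$. In the notation of that paper, the off-diagonal entries of $P$ are $\sin(\theta-\hat\theta)$ and $\sin(\hat\varphi-\varphi)$. For small $\epsilon$, (12) shows that the angles are recovered within $O(\epsilon\delta)$, modulo $\pi$ and up to swapping. The bound in [9] is $O(\sqrt\epsilon\,\delta)$.

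**Example 2.** Suppose the degeneracy involves all the sources, in the sense that a unit vector $\xi$ with $|A\xi|=\sigma_{\min}$ has $|\xi_i|\ge\beta>0$ for every $i$. By (7), $\chi\le\beta^{-2}$. The error is then at most a constant times $\epsilon$, with the constant depending on $\beta$ but not on the condition number. Hou's proposed extension therefore holds for this kind of degeneracy in every dimension.

**Example 3.** Take two neighboring speakers and one distant speaker:

$$a_1=e_1,\qquad a_2=e_2,\qquad a_3=e_2\cos\delta+e_3\sin\delta,$$

with $\delta>0$ small. Then $(w_1,w_2,w_3)=(1,\sin\delta,\sin\delta)$, the condition number is $\cot(\delta/2)$, and $\chi=1/\sin\delta$. Adding a fourth speaker and microphone with $a_4=e_4$ leaves the condition number unchanged, but gives $\chi=1/\sin^2\delta$. Further orthogonal columns change neither quantity.

Under Assumption 4.4, Theorem 4.5 gives the exact requirements for consistency. The close pair alone needs only $T\to\infty$. With one distant speaker, it needs $T\delta^2\to\infty$. With two or more, it needs $T\delta^4\to\infty$. This happens even though each added speaker has a microphone that records nobody else.

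**Example 4.** Suppose the source variances $D_i(0)$ are bounded below, and replace the constraints in (2) by unit output variance, $p_i^TC_0^sp_i=1$. The problem now involves only $P$, and $r_i\asymp1$ for small $\epsilon$. Comparison with a diagonal $P$ gives $F\lesssim\epsilon^2$, and the argument following (11) gives an error $O(\epsilon)$ for every invertible $A$. Here the constants also depend on the variance bound. This is an instance of the classical equivariance principle [6], and it shows that the powers of $\kappa$ in $\Theta_d$ come entirely from normalizing the rows of the demixing matrix.
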